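\documentclass[10pt]{article}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\des}{\mathrm{des}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\smry}{\mathsf{smry}}
\newcommand{\internal}{\mathrm{I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\scshape Instrumental processes in $P$-stationary SVAR models:\\
\large A short proof of identification under temporally incomplete
observations, with the exact exclusion condition}
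\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $P$-stationary structural vector autoregressive (SVAR) process is a linear
causal time series model with periodic coefficients. Reiter recently gave a
criterion for identifying its causal effects by instrumental processes when
observations are periodically missing. We give a short, self-contained proof
based on one matrix identity and a geometric series. It needs no trek rule, no
path-sum representation of the model and no calculus of embedding operators.
One hypothesis has to be corrected: for every $P\geq2$, a model with three
periodic links refutes the criterion as printed. We prove it under the exclusion
condition that the original argument uses implicitly. This condition is the
printed one for $P=1$, and for every $P$ it is necessary and sufficient for the
identification formula to hold. Our proof also weakens the hypothesis on the
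trek system.
\end{abstract}

\section{Introduction}
An instrument identifies a linear causal effect when it is correlated with the
cause and uncorrelated with the error term of the effect. In a time series, the
same reasoning applies at each frequency, with the spectral density in place of
the covariance matrix. Missing observations add a third requirement, namely that
the relevant entries of the spectral density can still be computed.

Reiter \cite[Theorem~18]{Rei} turns these three requirements into a graphical
criterion for SVAR processes whose coefficients have period $P$. Each component
process is split into $P$ subprocesses, which we call its phases. For a target
phase $b$ with parents $W$ and a set of instruments $X$, the link functions are
to be obtained from the spectrum $\Sp$ by
\begin{equation}\label{eq:iv}
  [H]_{W,b}^\top=[\Sp]_{b,X}\,[\Sp]_{W,X}^{-1}.
\end{equation}
The derivation in \cite{Rei} rewrites the model as a structural equation process
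by decomposing paths on an infinite graph (Proposition~7 there), and expands
$\Sp$ as a sum over treks (Proposition~16). Invertibility of $[\Sp]_{W,X}$ is
shown by shortening treks and applying the trek rule to a subgraph
(Proposition~17). The required entries of $\Sp$ are recovered by means of
embedding operators (Proposition~12).

We work instead with the columns of the transfer matrix $T$, whose weighted Gram
matrix is $\Sp$. The definitions give $T(I-H)=f$ in one line, where $f$ describes
the dynamics inside the components. The instrumental equations then say that
column $b$ of $f$ and each column of $T$ indexed by $X$ have disjoint supports.
A single lemma on the geometric series for $T$ determines these supports and also
gives invertibility. Recovery amounts to sorting lags by residue class.

One hypothesis of \cite[Theorem~18]{Rei} cannot be kept as printed. It only
requires that $X$ contain no descendant of $b$ on the process graph. That graph
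has no links between phases of the same component, so it does not show when a
hidden phase of the target component confounds the instrument and the target.
\emph{The printed statement is therefore false for $P\geq2$}
(Example~\ref{ex:counter}). Theorem~\ref{thm:main} proves it with the exclusion
condition that is equivalent to \eqref{eq:iv}, and so covers every instance in
which the formula of \cite{Rei} is correct. We place no restriction on the
period, the finite lag order, cycles or the observational structure, and we allow
treks to meet on opposite sides.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:freq} contains the
matrix identity and the lemma on $T$. Section~\ref{sec:id} proves the theorem and
then compares the two exclusion conditions.

\subsection{Related work}
The model, the notions of identifiability, formula \eqref{eq:iv} and the division
of the proof into three requirements are taken from \cite{Rei}. So is the idea of
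switching off the links outside a trek system. For $P=1$ and no temporal gaps,
the parameterization by rational functions and a trek separation theorem appear
in \cite{RWGR}. Other instrumental methods for time series are developed in
\cite{Mog,TSWP}.

For independent observations, instrumental sets were introduced by Brito and
Pearl \cite{BP}. Our exclusion condition is the periodic analogue of avoiding a
vertex, its siblings and their descendants. This set is familiar from the
half-trek criterion of Foygel, Draisma and Drton \cite{FDD}, which likewise rests
on covariances between instruments and structural errors.
Lemma~\ref{lem:paths}(i) is the easy part of Lindstr\"om's lemma \cite{Lin}, and
Lemma~\ref{lem:inv} is the easy part of trek separation, due to Sullivant,
Talaska and Draisma \cite{STD,DST}. Our substitution for the noise variances
isolates one term of their Cauchy--Binet expansion.

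Stacking the phases of a periodic process goes back to Gladyshev \cite{Gla}.
Sorting lags by residue class is the polyphase decomposition of signal
processing. The covering condition in Definition~\ref{def:id} is a two-process
form of the circular sparse ruler condition \cite{ARL}. Our proofs invoke no
result from any of these papers.

\subsection{Basic notation}
We write $[p,q]$ for the set of integers from $p$ to $q$, and $[M]_{U,U'}$ for the
submatrix of $M$ with rows $U$ and columns $U'$. For a rational function $r$ of
$z$ and possibly other variables, $r^*$ is obtained by substituting $z^{-1}$ for
$z$. This is a field automorphism, and we apply it to matrices entry-wise.

\section{Preliminaries}\label{sec:prelim}
\subsection{Directed graphs}
Directed paths may be empty and may repeat vertices. The set $\des(U)$ consists
of the vertices reached by a directed path from $U$, so it contains $U$. A
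\emph{trek} between $x$ and $w$ is a pair of directed paths from a common vertex,
its \emph{top}. The left path ends at $x$ and the right path ends at $w$. A
\emph{trek system} between sets $X$ and $W$ of equal size consists of treks that
match $X$ bijectively to $W$. It has \emph{no sided intersection} if its left
paths are pairwise vertex-disjoint and its right paths are pairwise
vertex-disjoint. This holds in particular for the systems of pairwise
vertex-disjoint treks used in \cite{Rei}.

\subsection{$P$-stationary SVAR processes}
Let $(\X_v\mid v\in V)$ be a finite family of discrete-time processes, and put
$N=V\times[0,P-1]$. The vertex $a=(v,m)\in N$ stands for the phase
$\X_a(t)=\X_v(Pt-m)$ of the \emph{component} $v$. A $P$-stationary time series
graph $\G$ of finite order is described by finitely many relations $a\to_k c$
with $k\geq0$. Each of them means that $\X_a(t-k)$ points to $\X_c(t)$ for all
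$t$. The SVAR process is the stationary, square integrable solution of
\begin{equation}\label{eq:svar}
  \X_c(t)=\sum_{a,k:\;a\to_k c}\phi_{a,c}(k)\,\X_a(t-k)+\eta_c(t),
  \qquad c\in N.
\end{equation}
The $\eta_c$ are mutually independent centered white noise processes with
variances $\omega_c>0$. We write $\Omega=\mathrm{diag}(\omega_c)$ and
$\Phi(k)=[\phi_{a,c}(k)]$, with zeros at the absent relations.

\begin{definition}[Summary graph and process graph]
The \emph{summary graph} $\smry(\G)$ on $N$ has a link $a\to c$ if $a\neq c$ and
$a\to_k c$ for some $k$. We write $a\rightsquigarrow c$ if it has a directed path
from $a$ to $c$ that stays within the phases of one component. The
\emph{process graph} $G$ on $N$ has a link $a\to c$ if $a$ and $c$ belong to
different components and $a\to c'\rightsquigarrow c$ on $\smry(\G)$ for some $c'$.
\end{definition}

As in \cite{Rei}, the coefficients are assumed \emph{stable}: for each maximal
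strongly connected set $C$ of $\smry(\G)$, the matrix
$[\sum_k|\Phi(k)|^\top]_{C,C}$ has $\ell^1$ operator norm less than one. Absolute
values are taken entry-wise.

\section{The SVAR model in the frequency domain}\label{sec:freq}
\subsection{Link functions and the spectrum}
Let $A=\sum_k\Phi(k)z^k$, and let $A^\internal$ be obtained from $A$ by setting
the entries between different components to zero. The \emph{transfer matrix}, the
matrix of \emph{internal functions} and the matrix of \emph{link functions} are
\[
  T=(I-A)^{-1},\qquad f=(I-A^\internal)^{-1},\qquad H=(A-A^\internal)f.
\]
The last two are the matrices $f$ and $H$ of \cite[Section~4.2]{Rei}. Since
$I-H=(I-A^\internal)f-(A-A^\internal)f=(I-A)f$, we have
\begin{equation}\label{eq:key}
  T(I-H)=f.
\end{equation}

Let $\Phi$ be stable and $|z|\leq1$. If the maximal strongly connected sets are
ordered topologically, then $I-A$ and $I-A^\internal$ are block triangular. Their
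diagonal blocks have the form $I-M$ with $\|M^\top\|_1<1$ and are invertible.
Hence $T$, $f$ and $H$ have no poles in the closed unit disc, and their Taylor
coefficients are absolutely summable. Write $T=\sum_kT_kz^k$, with $T_k=0$ for
$k<0$. Then \eqref{eq:svar} is equivalent to $\X(t)=\sum_kT_k^\top\eta(t-k)$. The
autocovariances are
$\Sigma(k)=\mathbb{E}[\X(t)\X(t-k)^\top]=\sum_lT_{k+l}^\top\Omega T_l$, so the
\emph{spectrum} on $|z|=1$ is
\begin{equation}\label{eq:gram}
  \Sp=\sum_{k\in\Z}\Sigma(k)z^k=T^\top\Omega\,T^*.
\end{equation}

From now on these are matrices over the field $\K_\G=\R(\Phi,\Omega,z)$, with one
indeterminate for each relation $a\to_k c$ and one for each variance. The
matrices $T$, $f$ and $H$ do not involve $\Omega$.

\subsection{Non-zero minors of the transfer matrix}
\begin{lemma}\label{lem:paths}
\emph{(i)} Let $K,U\subseteq N$ have $d$ elements each. If $\smry(\G)$ has $d$
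pairwise vertex-disjoint directed paths from $K$ to $U$, then
$\det[T]_{K,U}\neq0$.

\emph{(ii)} We have $T_{a,c}\neq0$ if and only if $c\in\des_{\smry(\G)}(a)$, and
$f_{a,c}\neq0$ if and only if $a\rightsquigarrow c$. In particular, $H_{a,c}=0$
unless $a\to c$ on $G$.
\end{lemma}
\begin{proof}
For small $\Phi$ and $|z|\leq1$, we have $T=\sum_{m\geq0}A^m$.

(i) Evaluate at $z=1$. Give the coefficient of $a\to_k c$ a small positive value
if $a\to c$ lies on one of the paths, and the value zero otherwise. All terms of
the series are then non-negative, and an entry $T_{a,c}$ is positive exactly when
$c$ can be reached from $a$ along the retained links. From the start of a path
one reaches its end and no vertex of another path. So, with rows and columns
ordered by the paths, $[T]_{K,U}$ evaluates to a diagonal matrix with positive
diagonal.

(ii) If there is no path from $a$ to $c$, then $(A^m)_{a,c}=0$ for all $m$, so
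$T_{a,c}=0$. The converse is (i) with $d=1$. Deleting the links between different
components turns $T$ into $f$, which gives the second claim. The third follows
from $H=(A-A^\internal)f$ and the definition of $G$.
\end{proof}

\section{Identification from temporally incomplete observations}\label{sec:id}
\subsection{Recovering entries of the spectrum}
Each component $v$ is observed on a finite, possibly empty, union
$O_v\subseteq\Z$ of residue classes. Let $R$ be the least positive integer such
that every $O_v$ is a union of classes modulo $RP$. For $a\in N$, let $J_a$ be
the set of $i\in[0,R-1]$ for which the subsample $t\mapsto\X_a(Rt-i)$ is observed.

The subsamples $\X_a(Rt-i)$ and $\X_c(Rt-j)$ have covariance
$\Sigma_{a,c}(Rk+j-i)$ at lag $k$. Their cross-spectrum $\tilde\Sp_{a,c}^{\,i,j}$
therefore satisfies
\begin{equation}\label{eq:residue}
  z^{j-i}\,\tilde\Sp_{a,c}^{\,i,j}(z^R)
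  =\sum_{l\equiv j-i\ (\mathrm{mod}\ R)}\Sigma_{a,c}(l)z^l
  =\frac1R\sum_{\zeta^R=1}\zeta^{i-j}\,\Sp_{a,c}(\zeta z).
\end{equation}
The last expression is rational in $(\Phi,\Omega,z)$ and is unchanged by complex
conjugation of its coefficients, so it belongs to $\K_\G$. The
$\tilde\Sp_{a,c}^{\,i,j}$ with $i\in J_a$ and $j\in J_c$ are the entries of the
\emph{observational spectrum}. Let $\K_\obs\subseteq\K_\G$ be the field generated
over $\R(z)$ by these entries, evaluated at $z^R$.

\begin{definition}[Identifiability]\label{def:id}
The entry $\Sp_{a,c}$ is \emph{linearly identifiable} if the differences $j-i$
with $i\in J_a$ and $j\in J_c$ cover all residues modulo $R$. A link $a\to c$ of
$G$ is \emph{rationally identifiable} if $H_{a,c}\in\K_\obs$.
\end{definition}

These are Definitions~13 and~14 of \cite{Rei}. We have made explicit that the
coefficients of an identifying function may depend on $z$ but not on the unknown
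parameters. Otherwise every link would be trivially identifiable.

\begin{lemma}\label{lem:rec}
If $\Sp_{a,c}$ is linearly identifiable, then $\Sp_{a,c}$ and $\Sp_{c,a}$ belong
to $\K_\obs$.
\end{lemma}
\begin{proof}
Choose one pair $(i,j)\in J_a\times J_c$ for each residue of $j-i$ and add the
corresponding identities \eqref{eq:residue}. The sum is $\Sp_{a,c}$. The covering
condition is symmetric in $a$ and $c$.
\end{proof}

\subsection{Invertible subspectra}
\begin{lemma}\label{lem:inv}
If $\smry(\G)$ has a trek system with no sided intersection between $X$ and $W$,
then $\det[\Sp]_{W,X}\neq0$.
\end{lemma}
\begin{proof}
The tops are distinct, so they form a set $K$ with $|K|=|X|=|W|$. By
\eqref{eq:gram}, the determinant is a polynomial in the $\omega_a$ over
$\R(\Phi,z)$. Put $\omega_a=1$ for $a\in K$ and $\omega_a=0$ otherwise. Its value
is then $\det[T]_{K,W}\,(\det[T]_{K,X})^*$, which is non-zero by
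Lemma~\ref{lem:paths}(i).
\end{proof}

\subsection{Identification with instrumental processes}
For $b\in N$, define
\[
  D(b)=\des_{\smry(\G)}\bigl(\{a\in N\mid a\rightsquigarrow b\}\bigr).
\]
These are the phases reached by the noise that drives the internal dynamics
of $b$.

\begin{theorem}\label{thm:main}
Let $b=(y,n)\in N$ and $W=\pa_G(b)$, and let $X\subseteq N$ be such that
\begin{itemize}
\item[(a)] $\smry(\G)$ has a trek system with no sided intersection between $X$
and $W$;
\item[(b)] $\Sp_{x,c}$ is linearly identifiable for all $x\in X$ and
$c\in W\cup\{b\}$.
\end{itemize}
Then $[\Sp]_{b,X}[\Sp]_{W,X}^{-1}$ exists and has entries in $\K_\obs$. It equals
$[H]_{W,b}^\top$ if and only if
\begin{equation}\label{eq:E}
  X\cap D(b)=\emptyset. \tag{E}
\end{equation}
In particular, under \eqref{eq:E}, every link of $G$ into $b$ is rationally
identifiable.
\end{theorem}

The identity holds in $\K_\G$. Thus, under (a), (b) and \eqref{eq:E}, formula
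\eqref{eq:iv} returns the link functions for almost every stable $\Phi$ and
positive $\Omega$, at all but finitely many frequencies.

\begin{proof}
The first claim follows from Lemmas~\ref{lem:rec} and~\ref{lem:inv}. By
\eqref{eq:key} and \eqref{eq:gram}, we have $(I-H)^\top\Sp=f^\top\Omega\,T^*$.
Column $b$ of $H$ is supported on $W$, so the entry $(b,x)$ of this identity is
\[
  \Sp_{b,x}-\sum_{w\in W}H_{w,b}\,\Sp_{w,x}
  =\sum_{a\in N}\omega_a\,f_{a,b}\,T_{a,x}^*.
\]
Formula \eqref{eq:iv} says that the left side vanishes for every $x\in X$. The
right side is a linear form in the indeterminates $\omega_a$. It vanishes if and
only if no $a$ has both $f_{a,b}\neq0$ and $T_{a,x}\neq0$. By
Lemma~\ref{lem:paths}(ii), this means $x\notin D(b)$.
\end{proof}

\begin{example}
Hypothesis (a) is strictly weaker than the existence of vertex-disjoint treks.
Take $P=1$ and the summary graph with links $x_1\to u\to w_1$, $w_2\to u\to x_2$
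and $w_1\to y\leftarrow w_2$. Every trek between $X=\{x_1,x_2\}$ and
$W=\{w_1,w_2\}$ visits $u$. However, $x_1\to u\to w_1$ and
$x_2\leftarrow u\leftarrow w_2$ have no sided intersection. If $x_1$ and $x_2$
are always observed, then both links into $y$ are identifiable, even when $u$ is
latent and $w_1,w_2,y$ are observed only once every $R$ steps.
\end{example}

\subsection{Comparison of the exclusion conditions}
In place of \eqref{eq:E}, the statement of \cite[Theorem~18]{Rei} has
\begin{equation}\label{eq:E0}
  X\cap\des_G(b)=\emptyset. \tag{E$_0$}
\end{equation}
This subsection relates the two conditions. It is not needed for the proof of
Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:compare}
Let $b=(y,n)$, and let $B$ be the set of $c\in N$ such that $a\rightsquigarrow b$
and $a\rightsquigarrow c$ for some $a$. Then $D(b)=\des_G(B)$. Consequently:
\begin{itemize}
\item[(i)] \eqref{eq:E} implies \eqref{eq:E0}, and they coincide if $B=\{b\}$, in
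particular if $P=1$;
\item[(ii)] if $X$ satisfies \eqref{eq:E0} for every phase of $y$, then it
satisfies \eqref{eq:E} for every phase of $y$.
\end{itemize}
\end{proposition}
\begin{proof}
Cut a directed path on $\smry(\G)$ in front of every link that changes the
component. The first piece, which may be empty, has the form
$a\rightsquigarrow c$, and each later piece gives a link of $G$. Conversely, each
link of $G$ expands to a path on $\smry(\G)$. Hence
$\des_{\smry(\G)}(a)=\des_G(\{c\mid a\rightsquigarrow c\})$. Taking the union over
$a\rightsquigarrow b$ gives $D(b)=\des_G(B)$. The rest follows from
$b\in B\subseteq\{y\}\times[0,P-1]$.
\end{proof}

So the printed hypotheses do suffice for stationary processes, and whenever one
set of instruments serves all phases of the target component.

\begin{remark}
In the notation of \cite{Rei}, $a\rightsquigarrow c$ is the link
$a^\internal\to c$ of the internal graph $G^\internal$. The proof given there
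starts from the assertion that every trek on $G\cup G^\internal$ between $X$ and
$b$ with an internal top enters $b$ through a link of $G$. A trek that violates
this has the form $x\leftarrow\cdots\leftarrow c\leftarrow a^\internal\to b$, and
one exists exactly when $X$ meets $\des_G(B)$. By
Proposition~\ref{prop:compare}, that assertion is equivalent to \eqref{eq:E}.
\end{remark}

Under \eqref{eq:E0} alone, a link may fail to be identifiable by any formula.

\begin{example}[A counterexample to the printed statement]\label{ex:counter}
Let $P\geq2$ and $V=\{w,y\}$, and abbreviate $(v,m)$ to $v_m$. For $t\in P\Z$,
let $\G$ have the links $y(t-1)\to w(t)$, $w(t)\to y(t)$ and $y(t-1)\to y(t)$,
and no others. Thus
\[
  \X_{y_1}=\eta_{y_1},\qquad
  \X_{w_0}=\alpha\X_{y_1}+\eta_{w_0},\qquad
  \X_{y_0}=\beta\X_{w_0}+\gamma\X_{y_1}+\eta_{y_0},
\]
and all other phases are pure noise. Every choice of coefficients is stable.
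Observe $w$ at all times and $y$ on $P\Z$, so that $R=1$.

The links of $G$ are $y_1\to w_0\to y_0$, and $H_{w_0,y_0}=\beta$. Take $b=y_0$
and $X=W=\{w_0\}$. Then \eqref{eq:E0} holds, the empty trek at $w_0$ is a trek
system without intersection, and (b) holds because $w_0$ and $y_0$ are observed.
All hypotheses of \cite[Theorem~18]{Rei} are met.

The observational spectrum is constant in $z$. Apart from the variances of the
isolated phases of $w$, its non-zero entries are
\begin{align*}
  \Sp_{w_0,w_0}&=s:=\alpha^2\omega_{y_1}+\omega_{w_0},\\
  \Sp_{y_0,w_0}=\Sp_{w_0,y_0}&=\beta s+\alpha\gamma\,\omega_{y_1},\\
  \Sp_{y_0,y_0}&=\beta^2s+(2\alpha\beta\gamma+\gamma^2)\,\omega_{y_1}+\omega_{y_0}.
\end{align*}
Fix any parameter with $\alpha\neq0$. Replace $\beta$ by $\beta+\varepsilon$ and
$\gamma$ by $\gamma-\varepsilon s/(\alpha\omega_{y_1})$. The first two lines do
not change. The third is restored by adjusting $\omega_{y_0}$, which stays
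positive for small $\varepsilon$. Hence $\beta$ is generically not a function of
the observational spectrum. With Gaussian noise, the whole law of the
observations is unchanged.

The overlap of $X$ and $W$ plays no role. One may add a fully observed component
$u$ with the single link $w_0\to u_0$ and take $X=\{u_0\}$. The hypotheses still
hold, and the same change of parameters preserves the observational spectrum.
\end{example}

\section{Discussion}
\subsection{Summary}
The identification formula of \cite{Rei} follows from the identity $T(I-H)=f$,
the positivity of a geometric series, and a partition of the lags into residue
classes. The argument computes the error in the instrumental equations exactly,
and so determines when the formula is valid. The instruments must avoid the
descendants of every phase that shares internal noise with the target. Avoiding
the descendants of the target alone is enough for $P=1$, but not in general.

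\subsection{Future work}
Condition \eqref{eq:E} is necessary for formula \eqref{eq:iv}, but a link may be
identifiable in other ways when it fails. The half-trek criterion \cite{FDD} can
use some descendants as instruments after subtracting effects that are already
identified. Such a subtraction requires further entries of the spectrum. It would
be useful to know which observational structures provide them.

\end{document}
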